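# Submodular Welfare with Shared Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman showed that Submodular Welfare with non-monotone utilities has an approximation ratio above $1/2$ when there are at least three players and all have the same utility. We ask what remains of this when the utilities differ, but each is shared by at least $m$ players. We determine the optimal ratio in the value oracle model for every $m\ge 2$. For non-negative submodular utilities it is exactly $(e^{-1/m}-e^{-1})/(1-1/m)$. This is below $1/2$ for $m=2$, where it equals the hardness constant $0.477\ldots$ of Oveis Gharan and Vondrák, and above $1/2$ for $m\geq 3$. For symmetric submodular utilities the optimal ratio is $1/2$ for $m=2$ and exactly $1-1/e$ for every $m\ge3$. Thus, three copies make symmetric utilities as easy to approximate as monotone ones. We also find the optimal ratio for $k$ players with a single symmetric utility.

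**Keywords:** Submodular welfare, symmetric submodular functions, measured continuous greedy, symmetry gap

## 1 Introduction

In the Submodular Welfare problem (SW), a set $\mathcal N$ of $n$ items must be partitioned among $k$ players. Each player has a non-negative submodular utility, and the goal is to maximize the sum of the utilities. For monotone utilities the optimal approximation ratio is $1-1/e$ [5, 13]. Much less is known for non-monotone utilities. This is so even for *symmetric* ones, which obey $f(S)=f(\mathcal N\setminus S)$ and include cut functions and mutual information.

Feldman [8] settled the case in which all players have the same utility. A uniformly random assignment then has the ratio $1-(1-1/k)^{k-1}$, and this is optimal. He pointed out that the ratio exceeds $1/2$ for $k>2$, which is unusual for a non-monotone problem. Does this happen because all the players are alike, or is it enough that no player is unique?

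To make the question precise, let $m$-SW be the special case of SW in which the players come in given groups of size at least $m$, and the members of each group share one utility. There may be any number of groups, and their utilities are unrelated. We are not aware of earlier work on this model with non-monotone utilities. Our first result determines its approximability. Throughout, ratios hold in expectation, and utilities are accessed through value oracles.

**Theorem 1.1.** *For every $m\ge2$, there is a randomized polynomial-time $\rho_m$-approximation algorithm for $m$-SW, where*
$$\rho_m=\frac{e^{-1/m}-e^{-1}}{1-1/m}.$$
*For every constant $\varepsilon>0$, a ratio of $\rho_m+\varepsilon$ requires exponentially many value queries.*

We have $\rho_2\approx0.477$ and $\rho_3\approx0.523$. Hence, three copies of each utility suffice to beat $1/2$, and two do not suffice even to reach it. Every $\rho_m$ is larger than what is possible under a general matroid constraint (see Section 1.2). The number $\rho_2$ is the well-known "$0.478$" bound of Oveis Gharan and Vondrák [14]. That bound is now known not to be tight for matroids, but by Theorem 1.1 it is the exact threshold of $2$-SW.

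For general utilities, non-monotonicity has a price for every finite $m$, since $\rho_m=1-1/e-\Theta(1/m)$. Our second result shows that for symmetric utilities this price disappears at $m=3$.

**Theorem 1.2.** *For $m$-SW with symmetric utilities, there are randomized polynomial-time algorithms with ratio*

*(a) $1-1/e$, if $m\ge3$;*

*(b) $1/2-\varepsilon$ for any constant $\varepsilon>0$, if $m=2$.*

*Exceeding $1-1/e$ in case (a), or $1/2$ in case (b), by a constant requires exponentially many value queries.*

The hardness in Theorem 1.2 comes from our last result, which is the symmetric counterpart of Feldman's theorem.

**Theorem 1.3.** *For $k\geq 2$ players with one common symmetric utility, a uniformly random assignment has the ratio $\gamma_k=1-(1-1/k)^k-k^{-k}$. For every constant $\varepsilon>0$, a ratio of $\gamma_k+\varepsilon$ requires exponentially many value queries.*

The following table compares the optimal ratios.

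| | $m=2$ | $m=3$ | $m=4$ | $m\to\infty$ |
|---|---|---|---|---|
| One group of size $m$, general [8] | 0.5 | 0.556 | 0.578 | 0.632 |
| $m$-SW, general (Theorem 1.1) | 0.477 | 0.523 | 0.548 | 0.632 |
| One group of size $m$, symmetric (Theorem 1.3) | 0.5 | 0.667 | 0.680 | 0.632 |
| $m$-SW, symmetric (Theorem 1.2) | 0.5 | 0.632 | 0.632 | 0.632 |

As in [8], we require every item to be assigned. Theorems 1.1 and 1.2 also hold when items may be discarded. For the algorithms one adds a group with utility zero, and the hardness proofs allow discarding.

### 1.1 Our Techniques

The measured continuous greedy algorithm of Feldman, Naor and Schwartz [10] increases each coordinate $y_u$ at the rate $x_u(1-y_u)$, where $x$ is a feasible direction. If the members of each group are treated alike, then $x_u\le1/m$. Inserting this bound into the analysis of [10] already gives $\rho_m-o(1)$ when items may be discarded. Our results need three further ingredients.

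* **A matching instance.** We extend the instance of [14] from two hyperedges to $m$, using the tight function of [8] in place of its edge. Its matroid constraint is replaced by competition between many groups.

* **A head start.** The measured process leaves part of each item unassigned. We hand out this part *before* the process begins. For general utilities, this lets us assign all items at no loss. For symmetric utilities, the value of the starting point pays for all the damage caused by non-monotonicity. The starting point depends on $x$, so we search for $x$ by online gradient ascent.

* **A bound for disjoint sets.** In general, adding a random set with marginals $y$ to a solution can be as harmful as deleting a $y$ fraction of it. For $\ell$ disjoint solutions of a symmetric function, we show that the average harm is at most that of deleting a $y^{\ell-1}$ fraction.

The next lemma states the last bound formally. Here $F$ is the multilinear extension of $f$ and $L_y(\theta)=\{u: y_u\ge\theta\}$. A function is *posimodular* if $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)$ for all $A,B$. Symmetric submodular functions are posimodular, and our algorithms use symmetry only through this property.

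**Lemma 1.4.** *Let $f$ be submodular and posimodular, let $O_1,\dots,O_\ell$ be $\ell\ge2$ disjoint sets, and let $y\in[0,1]^{\mathcal N}$. If $\theta$ is the maximum of $\ell-1$ independent uniform variables on $[0,1]$, then*
$$\sum_{i=1}^\ell F(y\vee\mathbf 1_{O_i})\ \ge\ \sum_{i=1}^\ell\mathbb E\big[f(O_i\setminus L_y(\theta))\big].$$

### 1.2 Related Work

When items may be discarded, SW is a special case of submodular maximization under a matroid constraint. For non-monotone objectives, the ratios obtained for that problem include $1/e$ [10], $0.401$ [3] and, recently, $2\sqrt3-3\approx0.464$ [1]. The hardness bound of [14] was strengthened by Feldman and Kuhnle [9] and by Aggarwal and Lu [2], who obtained about $0.4704$; see also [19]. For symmetric objectives, Feldman [8] obtained $0.432$, and $1/2$ cannot be beaten even without a constraint [7]. For identical symmetric utilities, Iwata, Tanigawa and Yoshida [12] gave a $1/2$-approximation, which [8] improved to $1-(1-1/k)^{k-1}$.

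Apart from [8], the closest work is that of Chekuri and Livanos [6]. They study the correlation gap and measured continuous greedy when all marginals are at most $p$, and obtain guarantees of the form $1-1/e-O(p)$. With $p=1/m$, this gives the right limit as $m\to\infty$. Our results give the exact value for each $m$.

Replacing a continuous greedy process by a search guided by an integral of gradients goes back to Filmus and Ward [11]. Its combination with online linear optimization appears in [17, 15, 1]. Section 3 follows that approach, and adds the head start. Our hardness proofs use the symmetry gap technique of Vondrák [16], which was applied to identical utilities in [8].

## 2 Preliminaries

We write $S+u$ for $S\cup\{u\}$ and $\mathbf 1_S$ for the characteristic vector of $S$. Coordinate-wise maximum and minimum are denoted by $\vee$ and $\wedge$. The random set $\mathsf R(y)$ contains each item $u$ independently with probability $y_u$, and $F(y)=\mathbb E[f(\mathsf R(y))]$. For a submodular $f$, the partial derivatives $\partial_uF$ are non-increasing in every coordinate, and $F$ is concave along non-negative directions. Moreover,
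$$F(y\vee\mathbf 1_S)-F(y)\le\sum_{u\in S}\big[F(y\vee\mathbf 1_u)-F(y)\big]=\sum_{u\in S}(1-y_u)\,\partial_uF(y).\tag{1}$$

In an instance of $m$-SW, group $g$ has $m_g\ge m$ players and the utility $f_g$. We fix an optimal allocation, denote its value by $\mathtt{opt}$, and let $O_{g,1},\dots,O_{g,m_g}$ be the bundles it gives to group $g$. Let $M=\max\{f_g(S): g,\ |S|\le1\}$, which we may assume is positive. Subadditivity gives $f_g\le nM$. Also $M\le\mathtt{opt}$, because any set can be given to one player and its complement to another.

We use two known lemmata.

**Lemma 2.1** ([10, Lemma III.5]). *If $f$ is non-negative and submodular, then $F(y\vee\mathbf 1_S)\ge(1-\max_uy_u)f(S)$.*

**Lemma 2.2** ([16, Lemma A.4]). *If $f$ is submodular and $\theta$ is uniform on $[0,1]$, then $F(y)\ge\mathbb E[f(L_y(\theta))]$.*

Let $B_1,\dots,B_\ell$ be disjoint sets with union $B$. Apply Lemma 2.2 to each $B_j$ in turn, conditioning on the items outside it, as in the sampling lemmata of [7, 8]. For independent uniform $\theta_1,\dots,\theta_\ell$, this gives
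$$F(y)\ge\mathbb E\Big[f\Big((\mathsf R(y)\setminus B)\cup\bigcup_j\big(B_j\cap L_y(\theta_j)\big)\Big)\Big].\tag{2}$$

To see that a symmetric submodular function is posimodular, apply submodularity to $A$ and $\mathcal N\setminus B$. Posimodularity has the following consequence.

**Observation 2.3.** *If $f$ is posimodular and $y+y'\le\mathbf 1_{\mathcal N}$, then $\partial_uF(y)+\partial_uF(y')\ge0$ for every $u$. In particular, $F$ is non-decreasing on $[0,1/2]^{\mathcal N}$.*

*Proof.* Couple $R=\mathsf R(y)\setminus\{u\}$ and $R'=\mathsf R(y')\setminus\{u\}$, item by item, so that they are disjoint. Then $f(R+u)+f(R'+u)\ge f(R)+f(R')$. Take expectations. ∎

We can now prove the lemma from the introduction.

*Proof of Lemma 1.4.* Write $L=L_y$ and $R=\mathsf R(y)\setminus\bigcup_jO_j$. By (2), $F(y\vee\mathbf 1_{O_i})\ge\mathbb E[f(Z_i)]$, where
$$Z_i=O_i\cup R\cup\bigcup_{j\ne i}\big(O_j\cap L(\theta_j)\big).$$
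Let $e_{ij}(\theta)$ be the expectation of $f(Z_i)$ given that the largest of the $\ell-1$ thresholds in $Z_i$ is $\theta_j$, and that its value is $\theta$. The index of the largest threshold is uniform and independent of its value. Therefore,
$$\mathbb E[f(Z_i)]=\frac1{\ell-1}\sum_{j\ne i}\mathbb E[e_{ij}(\theta)].$$

Fix $\theta$ and a pair $i\ne j$. In both $e_{ij}(\theta)$ and $e_{ji}(\theta)$, the other $\ell-2$ thresholds are independent and uniform on $[0,\theta]$. Use the same values for them, and the same $R$, in both expectations. The two random sets are then
$$O_i\cup(O_j\cap L(\theta))\cup C\qquad\text{and}\qquad O_j\cup(O_i\cap L(\theta))\cup C$$
for a common set $C$ disjoint from $O_i\cup O_j$. Their two differences are $O_i\setminus L(\theta)$ and $O_j\setminus L(\theta)$. By posimodularity,
$$e_{ij}(\theta)+e_{ji}(\theta)\ge f(O_i\setminus L(\theta))+f(O_j\setminus L(\theta)).$$
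Sum over the unordered pairs, divide by $\ell-1$, and take the expectation over $\theta$. ∎

Our hardness results use the following form of the symmetry gap. Its proof is standard and appears in Appendix A.

**Lemma 2.4.** *Fix an instance of $m$-SW of optimal value at least $k$, whose utilities are all invariant under a group $\mathcal G$ of permutations of the items. Suppose that whenever the $k$ players receive $\mathcal G$-invariant vectors whose sum is at most $\mathbf 1$, the sum of the multilinear extensions of their utilities is at most $\alpha k$. Then, for every constant $\varepsilon>0$, an $(\alpha+\varepsilon)$-approximation for instances with the same group sizes requires $2^{\Omega(n)}$ value queries. If the fixed instance has symmetric utilities, the same holds for instances with symmetric utilities.*

## 3 Measured Continuous Greedy with a Head Start

This section describes the algorithm behind Theorem 1.1 and Theorem 1.2(a). The fractional allocations that treat the members of each group alike form the polytope
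$$\mathcal P=\Big\{x=(x^g)_g:\ x^g\in\mathbb R_{\ge0}^{\mathcal N},\ \ \sum_gm_gx^g_u=1\ \text{ for all }u\in\mathcal N\Big\}.$$
Every coordinate of a point of $\mathcal P$ is at most $1/m$. Let $W(x)=\sum_gm_gF_g(x^g)$. To *round* $x\in\mathcal P$, assign the items independently, giving $u$ to each member of group $g$ with probability $x^g_u$. The expected welfare is $W(x)$. The optimal allocation corresponds to the point $o\in\mathcal P$ with $o^g=\frac1{m_g}\sum_i\mathbf 1_{O_{g,i}}$.

Given a direction $x\in\mathcal P$ and a starting point $a=(a^g)_g$ with coordinates in $[0,1]$, define the path
$$y^g_u(t)=1-(1-a^g_u)\,e^{-tx^g_u}.$$
A *head start rule* consists of a time $T\in[1,2]$ and an efficiently computable map $x\mapsto a$ such that $y(T)\in\mathcal P$ for every $x\in\mathcal P$. For such a rule, let
$$w^g_u(x)=m_g\int_0^Te^{t-T}\big[F_g(y^g(t)\vee\mathbf 1_u)-F_g(y^g(t))\big]dt,$$
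$$\Gamma(x)=e^{-T}W(a)+\sum_{g,i}\int_0^Te^{t-T}F_g\big(y^g(t)\vee\mathbf 1_{O_{g,i}}\big)\,dt.$$

**Lemma 3.1.** *For every $x\in\mathcal P$, $\ W(y(T))+w(x)\cdot(o-x)\ge\Gamma(x)$.*

*Proof.* We have $\frac d{dt}y^g_u=x^g_u(1-y^g_u)$. Integrating the derivative of $e^{t-T}W(y(t))$ gives
$$W(y(T))-e^{-T}W(a)=\int_0^Te^{t-T}W(y(t))\,dt+w(x)\cdot x.$$
Applying (1) to every bundle $O_{g,i}$ gives
$$\sum_{g,i}\int_0^Te^{t-T}F_g\big(y^g(t)\vee\mathbf 1_{O_{g,i}}\big)dt\le\int_0^Te^{t-T}W(y(t))\,dt+w(x)\cdot o.$$
Subtract the equality from the inequality. ∎

Algorithm 1 makes the term $w(x)\cdot(o-x)$ small on average, using online gradient ascent [18].

> **Algorithm 1: Head Start Search** (a head start rule, $\varepsilon$)
> 1. Set $J=\lceil9k^2n^4/\varepsilon^2\rceil$ and $\eta=1/(knM\sqrt J)$. Choose any $x^{(1)}\in\mathcal P$.
> 2. For $j=1,\dots,J$:
>    - Let $y$ be the path of $x^{(j)}$. Draw a uniform $t\in[0,T]$, and draw $R_g=\mathsf R(y^g(t))$ for every group $g$.
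>    - Let $\tilde w^{(j)}$ have the coordinates $m_gTe^{t-T}[f_g(R_g+u)-f_g(R_g)]$.
>    - Let $x^{(j+1)}$ be the Euclidean projection of $x^{(j)}+\eta\tilde w^{(j)}$ onto $\mathcal P$.
> 3. Choose $x$ uniformly among $x^{(1)},\dots,x^{(J)}$, and round the endpoint $y(T)$ of its path.

The projection splits into one simplex projection per item, so the running time is polynomial in $n$, $k$ and $1/\varepsilon$. We describe the algorithm in real arithmetic. Working with polynomially many bits adds an exponentially small error, which can be absorbed into $\varepsilon$.

**Lemma 3.2.** *The expected welfare of Algorithm 1 is at least $\mathbb E[\Gamma(x)]-\varepsilon\cdot\mathtt{opt}$, where $x$ is the point chosen in Step 3.*

*Proof.* Projection does not increase the distance to $o$, so
$$\|x^{(j+1)}-o\|^2\le\|x^{(j)}-o\|^2-2\eta\,\tilde w^{(j)}\cdot(o-x^{(j)})+\eta^2\|\tilde w^{(j)}\|^2.$$
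We have $\|x^{(1)}-o\|^2\le2n$ and $\|\tilde w^{(j)}\|^2\le4k^2n^3M^2$. Summing over $j$ gives
$$\frac1J\sum_j\tilde w^{(j)}\cdot(o-x^{(j)})\le\frac n{\eta J}+2\eta k^2n^3M^2=\frac{3kn^2M}{\sqrt J}\le\varepsilon\cdot\mathtt{opt}.$$
Given $x^{(j)}$, the expectation of $\tilde w^{(j)}$ is $w(x^{(j)})$. Take expectations and apply Lemma 3.1. ∎

## 4 General Submodular Utilities

This section is devoted to Theorem 1.1. Throughout it, $p=1/m\le1/2$.

### 4.1 The Positive Part of Theorem 1.1

We first dispose of the case of a single group.

**Reduction 1.** *We may assume that there are at least two groups, and hence $k\ge2m$.*

*Proof.* For a single group, a random assignment has the ratio $1-(1-1/k)^{k-1}$ [8]. This equals $H(1-1/k)$ for $H(z)=(z-z^k)/(1-1/k)$. By Bernoulli's inequality, $kz^{k-1}\ge1$ for $z\ge1-1/k$, so $H$ is non-increasing there. Hence, the ratio is at least $H(e^{-1/k})=\rho_k$. Finally, $\rho_k=\int_0^1e^{t-1-t/k}dt\ge\rho_m$. ∎

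Set $T=1+\frac1{2k}\le\frac98$ and $t_0=\frac8{7k}\le\frac27$. The head start we choose favors the players who are about to receive little of the item.

**Lemma 4.1.** *There is a head start rule with this $T$ such that $1-y^g_u(t)\ge e^{-p\max\{t_0,\,t\}}$ for all $x$, $g$, $u$ and $t$.*

*Proof.* Fix an item $u$ and let $\lambda_g=mx^g_u\in[0,1]$, so that $\sum_gm_g\lambda_g=m$. For a parameter $c\in[0,pt_0]$, set $a^g_u=1-e^{-(1-\lambda_g)c}$. Then
$$1-y^g_u(t)=e^{-(1-\lambda_g)c-\lambda_gpt},$$
which gives the required bound. It remains to choose $c$ so that $s(c)=\sum_gm_gy^g_u(T)$ equals $1$.

By Jensen's inequality, $s(0)\le k(1-e^{-T/k})$. This is at most $1$, since $T/k\le-\ln(1-1/k)$. In the other direction, the concavity of $1-e^{-v}$ gives
$$s(c)\ge(k-m)(1-e^{-c})+m(1-e^{-pT})\ge\frac k2\cdot\frac c{1+c}+1-\frac p2.$$
Since $p/k\le1/8$, the choice $c=pt_0$ gives $c/(1+c)\ge p/k$, and so $s(pt_0)\ge1$. The function $s$ is continuous and non-decreasing. Hence, a suitable $c$ exists and can be found by bisection. ∎

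The next lemma shows that the extra time $T-1$ outweighs the damage done by the head start.

**Lemma 4.2.** *Under this rule, $\Gamma(x)\ge\big(\rho_m+\frac1{1000k}\big)\mathtt{opt}$ for every $x\in\mathcal P$.*

*Proof.* Let $\rho(\tau)=\int_0^\tau e^{t-\tau-pt}dt=(e^{-p\tau}-e^{-\tau})/(1-p)$, so that $\rho(1)=\rho_m$. By Lemmata 2.1 and 4.1, $\Gamma(x)\ge(\rho(T)-D)\,\mathtt{opt}$, where
$$D=\int_0^{t_0}e^{t-T}(e^{-pt}-e^{-pt_0})\,dt\le e^{2/7-T}\cdot\frac{pt_0^2}2\le\frac{0.87\,p\,e^{-T}}{k^2}\le\frac{0.055\,e^{-T}}{(1-p)k}.$$
The last step uses $1/k\le p/2$ and $p^2(1-p)\le1/8$.

For $\tau\in[1,T]$, the expression $pe^{(1-p)\tau}$ increases with $p$ on $[0,1/2]$. It is therefore at most $e^{9/16}/2<0.88$, and
$$\rho'(\tau)=\frac{e^{-\tau}\big(1-pe^{(1-p)\tau}\big)}{1-p}\ge\frac{0.12\,e^{-T}}{1-p}.$$
It follows that $\rho(T)\ge\rho_m+\frac{0.06\,e^{-T}}{(1-p)k}$. Thus, $\rho(T)-D\ge\rho_m+0.005\,e^{-9/8}/k\geq\rho_m+\frac1{1000k}$. ∎

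By Lemmata 3.2 and 4.2, Algorithm 1 with $\varepsilon=\frac1{1000k}$ is a $\rho_m$-approximation.

### 4.2 The Negative Part of Theorem 1.1

Consider $r$ groups of $m$ players each, so $k=rm$. For every $g\in\mathbb Z_r$ and $i\in\mathbb Z_m$ there are two items, a *head* $h_{g,i}$ and a *tail* $b_{g,i}$. Let
$$H_g=\{h_{g,i}:i\in\mathbb Z_m\},\qquad B_i=\{b_{g,j}:g\in\mathbb Z_r,\ j\ne i\},\qquad\beta=\frac{p(e^{1-p}-1)}{1-p}.$$
Note that $\beta+(1-\beta)p=pe^{1-p}<1$, so $\beta\in(0,1)$. With brackets denoting indicators, the utility of group $g$ is
$$f_g(S)=\frac{\beta}{m-1}\Big(m\,[S\cap H_g\ne\varnothing]-|S\cap H_g|\Big)+\frac{1-\beta}{m-1}\sum_{i\in\mathbb Z_m}[h_{g,i}\notin S]\,[S\cap B_i\ne\varnothing].$$
The first term is a multiple of the tight function of [8]. The second is a sum of cut functions of directed hyperedges. Both are non-negative and submodular. For $m=2$, this is the function of [14].

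Give the $i$-th player of group $g$ the bundle $\{h_{g,i},b_{g,i}\}$. Every player then has utility $1$, so the optimal value is at least $k$.

Let $\mathcal G$ be generated by two permutations. The first shifts the index $i$ of all heads and tails. The second shifts the index $g$ of the tails and fixes the heads. Every $f_g$ is invariant under $\mathcal G$.

Consider a player of group $g$ who holds a $\mathcal G$-invariant vector. The vector has a common value $1-z$ on $H_g$ and a common value $s$ on the tails. At this vector,
$$(1-p)F_g=\beta(z-z^m)+(1-\beta)\,z\,\big(1-(1-s)^{r(m-1)}\big).$$
For every integer $d\ge1$,
$$e^{-ds}-(1-s)^d\le e^{-ds}\big(1-(1-s^2)^d\big)\le ds^2e^{-ds}\le1/d.$$
Writing $v=ks$, we obtain
$$(1-p)F_g\le\Phi(z,v)+\frac1r,\qquad\text{where }\ \Phi(z,v)=z-\beta z^m-(1-\beta)\,z\,e^{-(1-p)v}.\tag{3}$$
The tails need not be divided equally among the players, so we bound $\Phi$ by a linear function of $v$.

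**Lemma 4.3.** *For all $z\in[0,1]$ and $v\ge0$,*
$$\Phi(z,v)\le e^{-p}-e^{-1}+\frac{(1-\beta)(1-p)}e\,(v-1).$$

*Proof.* Let $z_0=p^{1/(m-1)}$. We have $z_0\ge1/2$ because $m\le2^{m-1}$, and $z_0\le1-p<e^{-p}$ by Bernoulli's inequality. For $z\le z_0$,
$$\partial\Phi/\partial z\ge1-\beta mz^{m-1}-(1-\beta)\ge0.$$
We may therefore assume $z\ge z_0$.

Apply the tangent bound $e^{-\xi}\ge(2-\xi)/e$ with $\xi=(1-p)v-\ln z$. This gives
$$\Phi(z,v)\le\Psi(z)+\frac{(1-\beta)(1-p)}e(v-1),\qquad\text{where }\ \Psi(z)=z-\beta z^m-\frac{1-\beta}e(1+p+\ln z).$$
The function $\chi(z)=z\Psi'(z)=z-\beta mz^m-(1-\beta)/e$ is concave, and
$$\chi(z_0)=(1-\beta)(z_0-1/e)>0,\qquad\chi(e^{-p})=e^{-p}-\frac me\big(\beta+(1-\beta)p\big)=0.$$
Hence, $\chi\ge0$ on $[z_0,e^{-p}]$ and $\chi\le0$ on $[e^{-p},1]$. The maximum of $\Psi$ on $[z_0,1]$ is therefore $\Psi(e^{-p})=e^{-p}-e^{-1}$. ∎

If the vectors of the players sum to at most $\mathbf 1$, then the average of $v$ over the players is at most $1$. By (3) and Lemma 4.3, their total value is at most $k(\rho_m+2/r)$. Lemma 2.4 with $r=\lceil4/\varepsilon\rceil$ completes the proof of Theorem 1.1. ∎

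## 5 Symmetric Submodular Utilities

We turn to the algorithms of Theorem 1.2; its negative part is derived at the end of Section 6. The utilities in this section need only be non-negative, submodular and posimodular.

### 5.1 Groups of at Least Three Players

Define $\varphi_t(s)=1-(1-s)e^{(1-t)s}$. We use the head start rule
$$T=1,\qquad a^g_u=\varphi_0(x^g_u).$$
Its path is $y^g_u(t)=\varphi_t(x^g_u)$, which ends at $y(1)=x\in\mathcal P$. For $t\in[0,1]$, we have $\varphi_t(0)=0$, $\varphi_t(1)=1$ and
$$\varphi_t'(s)=e^{(1-t)s}\big[1-(1-t)(1-s)\big].$$
Thus, $\varphi_t$ is strictly increasing on $[0,1]$, and $\varphi_0'(s)=se^s$.

The head start of an item is about $x_u^2/2$. By Lemma 1.4, the harm that the item does to three disjoint bundles is also quadratic in $x_u$. The next lemma compares the two quantities. We drop the group index in it.

**Lemma 5.1.** *If $x\in[0,1/3]^{\mathcal N}$ and $O_1,O_2,O_3$ are disjoint, then*
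$$\sum_{i=1}^3\int_0^1e^{t-1}F(y(t)\vee\mathbf 1_{O_i})\,dt\ \ge\ \Big(1-\frac1e\Big)\sum_{i=1}^3f(O_i)-F(a).$$

*Proof.* Let $\Lambda(s)=\sum_if(O_i\cap L_x(s))\geq 0$ and $I=\int_0^{1/3}se^s\Lambda(s)\,ds$. We show that the loss is at most $\frac67I$ and that $F(a)\ge\frac67I$.

The maximum of two uniform variables has density $2\theta$. For $\theta>\varphi_t(1/3)$, the set $L_{y(t)}(\theta)$ is empty. For $\theta=\varphi_t(s)$ with $s\le1/3$, it equals $L_x(s)$, and subadditivity gives $f(O_i\setminus L_x(s))\ge f(O_i)-f(O_i\cap L_x(s))$. Hence, Lemma 1.4 with $\ell=3$ yields
$$\sum_iF(y(t)\vee\mathbf 1_{O_i})\ge\sum_if(O_i)-\int_0^{1/3}2\varphi_t(s)\varphi_t'(s)\Lambda(s)\,ds.\tag{4}$$
Put $\tau=1-t$. For $s\le1/3$ we have $0\le1-\tau(1-s)\le e^{-2\tau/3}$. Together with $e^{\tau s}\ge1+\tau s$, this gives
$$\varphi_t(s)\le s\big[1-\tau(1-s)\big]\le se^{-2\tau/3},\qquad\varphi_t'(s)\le e^se^{-2\tau/3}.$$
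So the last integral in (4) is at most $2e^{-4\tau/3}I$. Multiply (4) by $e^{t-1}=e^{-\tau}$ and integrate over $t$. The total loss is at most $2I\int_0^1e^{-7\tau/3}d\tau\le\frac67I$.

Next, every coordinate of $a$ is at most $\bar a=\varphi_0(1/3)=1-\frac23e^{1/3}<\frac12$. Observation 2.3 and (2) give
$$F(a)\ge F(a\wedge\mathbf 1_{O_1\cup O_2\cup O_3})\ge\mathbb E\Big[f\Big(\bigcup_i\big(O_i\cap L_a(\theta_i)\big)\Big)\Big].$$
Keep only the three disjoint events in which exactly one threshold is at most $\bar a$. Since $f\ge0$,
$$F(a)\ge(1-\bar a)^2\sum_i\int_0^{\bar a}f(O_i\cap L_a(\theta))\,d\theta=\frac49e^{2/3}I\ge\frac67I.$$
The equality uses the substitution $\theta=\varphi_0(s)$, and the last step uses $\frac49e^{2/3}>0.865$. ∎

In $\Gamma$, three players together earn $\frac3eF(a)$ from the head start. This is more than the loss of $F(a)$ in Lemma 5.1.

**Corollary 5.2.** *If $m\ge3$, then $\Gamma(x)\ge(1-1/e)\,\mathtt{opt}+W(a)/30$ for every $x\in\mathcal P$.*

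*Proof.* Average Lemma 5.1 over all triples of optimal bundles of group $g$, multiply by $m_g/3$, and sum over the groups. This gives $\Gamma(x)\ge(1-1/e)\,\mathtt{opt}+(1/e-1/3)W(a)$, and $1/e-1/3>1/30$. ∎

The surplus in the corollary absorbs the error of Algorithm 1.

*Proof of Theorem 1.2(a).* Run Algorithm 1 with $\varepsilon=\frac1{240kn}$. Since $y(1)=x$, its expected welfare is $V=\mathbb E[W(x)]$. By Lemma 3.2 and Corollary 5.2,
$$V\ge(1-1/e-\varepsilon)\,\mathtt{opt}+\mathbb E[W(a)]/30.\tag{5}$$
In particular, $V\ge\mathtt{opt}/2$.

Let $\delta=\frac1{2kn}$, and note that $\varphi_0(s)\ge s^2/2\ge\delta s-\delta^2/2$. On $[0,1/2]^{\mathcal N}$, the partial derivatives of $F_g$ lie in $[0,M]$. Using also concavity along $x^g$, we get
$$\delta F_g(x^g)\le F_g(\delta x^g)\le F_g(a^g\vee\delta x^g)\le F_g(a^g)+nM\delta^2/2.$$
Therefore, $\mathbb E[W(a)]\ge\delta V-knM\delta^2/2\ge\mathtt{opt}/(8kn)$. Substituting this into (5) gives $V\ge(1-1/e)\,\mathtt{opt}$. ∎

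The proof also allows additional players with monotone utilities that are not shared. Such players suffer no loss, since $F(y\vee\mathbf 1_O)\ge f(O)$, and their partial derivatives lie in $[0,M]$ everywhere. In this form, Theorem 1.2(a) extends the classical guarantee of [5].

### 5.2 Groups of at Least Two Players

Here a greedy algorithm suffices. Its analysis is a hybrid argument in the style of [4, 12].

*Proof of Theorem 1.2(b).* Start with $x=0$ and process the items one at a time. For an item $u$, estimate $d_g=\partial_uF_g(x^g)$ for every group. Set $x^g_u=1/m_g$ for a group $g$ with the largest estimate. At the end $x\in\mathcal P$, and we round it. With polynomially many samples, all estimates are within $\varepsilon M/(2n)$ with probability at least $1-\varepsilon$. Assume that this happens.

Let $U$ be the set of unprocessed items, and consider
$$Q=\sum_{g,i}F_g\big(x^g+\mathbf 1_{O_{g,i}\cap U}\big).$$
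Initially $Q=\mathtt{opt}$, and finally $Q=W(x)$. Suppose that the optimum gives $u$ to group $g^*$ and the algorithm chooses group $g$. Removing $u$ from $U$ decreases $Q$ by at most $d_{g^*}\le d_g+\varepsilon M/n$, by submodularity. Raising $x^g_u$ then changes $Q$ by the average over $i$ of $\partial_uF_g(x^g+\mathbf 1_{O_{g,i}\cap U})$. Any two of these $m_g\geq2$ vectors sum to at most $\mathbf 1_{\mathcal N}$, so the average is non-negative by Observation 2.3.

In the same step, $W(x)$ increases by $d_g$. Summing over the items gives $\mathtt{opt}-W(x)\le W(x)+\varepsilon M$. The expected welfare is thus at least $(1-\varepsilon)^2\,\mathtt{opt}/2\ge(1/2-\varepsilon)\,\mathtt{opt}$. ∎

## 6 Identical Symmetric Utilities

It remains to prove Theorem 1.3, which uses Lemma 1.4 with all $k$ bundles.

*Proof of the positive part of Theorem 1.3.* Let $\phi(s)=F(s\mathbf 1_{\mathcal N})$. A random assignment has expected welfare $k\phi(1/k)$. The optimal bundles $O_1,\dots,O_k$ partition $\mathcal N$, so (1) and Lemma 1.4 give
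$$k\phi(s)+(1-s)\phi'(s)\ge\sum_iF(s\mathbf 1_{\mathcal N}\vee\mathbf 1_{O_i})\ge(1-s^{k-1})\,\mathtt{opt}.$$
For the function $\phi^*(s)=\big(1-(1-s)^k-s^k\big)\mathtt{opt}/k$, the leftmost and rightmost expressions are equal. Hence, $(\phi(s)-\phi^*(s))/(1-s)^k$ is non-decreasing on $[0,1)$. It is non-negative at $s=0$, and so $k\phi(1/k)\ge k\phi^*(1/k)=\gamma_k\cdot\mathtt{opt}$. ∎

*Proof of the negative part of Theorem 1.3.* Take $k$ items, and let $f(S)$ be $0$ if $S\in\{\varnothing,\mathcal N\}$ and $1$ otherwise. This is the cut function of one hyperedge, so it is symmetric and submodular. Giving one item to each player has value $k$.

Let $\mathcal G$ be the group of all permutations. An invariant vector $s\mathbf 1_{\mathcal N}$ has value $1-(1-s)^k-s^k$. This function is concave, and it is non-decreasing on $[0,1/2]$. By Jensen's inequality, $k$ invariant vectors whose sum is at most $\mathbf 1$ have total value at most $\gamma_kk$. Apply Lemma 2.4. ∎

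The negative part of Theorem 1.2 follows. For $m=2$, use $\gamma_2=1/2$. For $m\ge3$, a single group of $k\ge m$ players is an instance of $m$-SW, and $\gamma_k\to1-1/e$ as $k\to\infty$.

## References

1. V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.
2. V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.
3. N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC, 2024.
4. N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. *SIAM J. Comput.*, 2015.
5. G. Calinescu, C. Chekuri, M. Pál and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.
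6. C. Chekuri and V. Livanos. On submodular prophet inequalities and correlation gap. arXiv:2107.03662, 2021.
7. U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
8. M. Feldman. Maximizing symmetric submodular functions. arXiv:1409.5900, 2014.
9. M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387, 2026.
10. M. Feldman, J. Naor and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. FOCS, 2011.
11. Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
12. S. Iwata, S. Tanigawa and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. SODA, 2016.
13. V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. EC, 2008.
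14. S. Oveis Gharan and J. Vondrák. Submodular maximization by simulated annealing. SODA, 2011.
15. M. Pedramfar and V. Aggarwal. From linear to linearizable optimization: a novel framework with applications to stationary and non-stationary DR-submodular optimization. NeurIPS, 2024.
16. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013. arXiv:1110.4860.
17. Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML, 2022.
18. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
19. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. Preprint, arXiv:2612.50790.

## A Proof of Lemma 2.4

We follow the argument of [16] and [8], applying it to all the utilities at once. Let $X$ be the item set of the fixed instance. For $y\in[0,1]^X$, let $\bar y$ be the average of $\pi(y)$ over $\pi\in\mathcal G$. Fix $\varepsilon'>0$. By Lemmata 3.1 and 3.2 of [16], there are $\delta>0$ and non-negative functions $\hat F_g$ on $[0,1]^X$ with the following properties.

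1. $|\hat F_g-F_g|\le\varepsilon'$ everywhere.
2. $\hat F_g(y)=\hat F_g(\bar y)$ whenever $\|y-\bar y\|^2\le\delta$.
3. For every $\nu$, the function $S\mapsto\hat F_g\big(\frac1\nu\sum_j\mathbf 1_{S_j}\big)$ is submodular on $X\times[\nu]$, where $S_j=\{u:(u,j)\in S\}$.

If $f_g$ is symmetric, replace $\hat F_g(y)$ by $(\hat F_g(y)+\hat F_g(\mathbf 1-y))/2$. This preserves the three properties and makes the set function in the third one symmetric.

Choose $\pi_1,\dots,\pi_\nu\in\mathcal G$ independently and uniformly, and let $\xi(S)=\frac1\nu\sum_j\mathbf 1_{\pi_j(S_j)}$. The hard instance has the items $X\times[\nu]$, the original groups, and the utilities $S\mapsto\hat F_g(\xi(S))$. These are submodular by property 3. Place a copy of an optimal allocation of the fixed instance, permuted by $\pi_j^{-1}$, in each slice $j$. By property 1, the optimal value is at least $k(1-\varepsilon')$.

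For a fixed $S$, the vector $\overline{\xi(S)}$ does not depend on the permutations, and it equals $\mathbb E[\xi(S)]$. By Hoeffding's inequality,
$$\Pr\big[\|\xi(S)-\overline{\xi(S)}\|^2>\delta\big]\le2|X|e^{-2\nu\delta/|X|}.\tag{6}$$

Consider an algorithm that makes at most $q$ queries, and fix its random bits. Run it for at most $q$ queries on the oracles $S\mapsto\hat F_g(\overline{\xi(S)})$. The resulting queries and output bundles are at most $q+k$ sets that do not depend on the permutations. With probability at least $1-2(q+k)|X|e^{-2\nu\delta/|X|}$, the event in (6) occurs for none of them.

In that case, property 2 implies that the algorithm behaves identically on the hard instance, and that each output bundle $S$ has the value $\hat F_g(\overline{\xi(S)})$. The vectors $\overline{\xi(S)}$ of the output bundles are $\mathcal G$-invariant and sum to at most $\mathbf 1$. The welfare is therefore at most $k(\alpha+\varepsilon')$.

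The welfare is always bounded by a constant independent of $\nu$. So for $q\le e^{\nu\delta/|X|}$, the expected welfare is at most $k(\alpha+\varepsilon')+o(1)$ as $\nu\to\infty$. This bound survives averaging over the random bits, and hence holds for some fixed choice of the permutations. Taking $\varepsilon'$ small enough and recalling that $n=\nu|X|$ proves the lemma. ∎
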